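\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newdefinition{rmk}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Identification of generic covariance spectra from the ratio of extreme\\ Wishart eigenvalues and its application to the sphericity test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this study, we ask whether the distribution of the ratio of the smallest nonzero eigenvalue to the largest eigenvalue of a real, complex or quaternion Wishart matrix determines all the population eigenvalues up to scale. In the nonsingular case, we prove that it does whenever the population eigenvalues are distinct, and we give an algorithm that recovers them. In the singular case of rank at least two, we prove that it does for almost every covariance matrix. Exceptions exist: for two degrees of freedom, we construct covariance matrices with nonproportional spectra against which every invariant sphericity test has the same power. The identification results rest on a description of the singularities of the non-null density in the complex plane.
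\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent
The ratio of the extreme eigenvalues of a Wishart matrix is a classical statistic for the sphericity test. Sugiyama~\cite{Sugiyama} expressed its null density through products of zonal polynomials, and Ratnarajah et al.~\cite{RVA} treated the complex case. Edelman~\cite{Edelman} studied the same quantity in connection with the condition number of a Gaussian matrix. Matthaiou et al.~\cite{MMSN} obtained its distribution for several complex Wishart models, including correlated ones. Shimizu and Hashiguchi~\cite{SH2} derived the null distribution for a singular beta-Wishart matrix and computed it by an algorithm for the product of Jack polynomials.

These studies pass from the covariance matrix to the distribution of the ratio. To know which alternatives the test can tell apart, one has to go in the opposite direction. The ratio discards every intermediate sample eigenvalue, whereas an $m\times m$ covariance matrix has $m-1$ parameters up to scale and rotation. Quotients are also known to lose information. The distribution of the quotient of two independent copies of a positive variable need not determine the parent distribution up to scale (Laha~\cite{Laha}), although Kotlarski~\cite{Kotlarski} showed that three copies suffice under a mild condition. To our knowledge, the inverse problem for the ratio of the extreme eigenvalues has not been treated.

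In this paper, we show that the distribution of this single statistic usually retains all $m-1$ parameters. Let $n$ be the degrees of freedom.
\begin{itemize}
\item[(i)] If $n\ge m$, the spectrum is determined up to scale whenever the population eigenvalues are distinct, or the largest is less than twice the smallest.
\item[(ii)] If $2\le n<m$, the same conclusion holds outside a set of spectra of Lebesgue measure zero.
\item[(iii)] If $n=2$, the exceptional set is nonempty for every $m\ge4$ in the complex case and every even $m\ge 8$ in the real case.
\end{itemize}
Statements (i) and (ii) cover the real, complex and quaternion cases, and the competing $m\times m$ covariance matrix is arbitrary. We do not settle the remaining spectra with repeated eigenvalues in (i), or whether the exceptional set in (ii) is empty for $n\ge3$.

In Section~\ref{sec:2}, we continue the density to the complex plane and describe its singularities on the negative axis. The critical point analysis on the orthogonal group used there goes back to Anderson~\cite{Anderson}; see Duistermaat et al.~\cite{DKV} for its oscillatory form. The recovery algorithm and statements (i)--(iii) are given in Section~\ref{sec:3}. A numerical example of (iii) is presented in Section~\ref{sec:4}.

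\section{Singularities of the density of the ratio of the extreme eigenvalues}\label{sec:2}

Let $\mathbb F_\beta$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$ for $\beta=1,2,4$, and let $m,n\ge2$. For $\beta=4$, the trace means its real part. We put
\[
\theta=\beta/2,\qquad r=\min(m,n),\qquad \nu=\theta mn,\qquad a=\theta(|m-n|+1)-1 .
\]
Let $\Sigma>0$ be an $m\times m$ Hermitian matrix, and let $b_1\le\dots\le b_m$ be the eigenvalues of $B=\Sigma^{-1}$. If $X\in\mathbb F_\beta^{m\times n}$ has density proportional to $|B|^{\theta n}\exp(-\theta\tr BXX^*)$, we write $W=XX^*\sim W^\beta_m(n,\Sigma)$. The nonzero eigenvalues of $W$ are $\ell_1>\dots>\ell_r$, and
\[
T=\ell_r/\ell_1 .
\]
The distribution of $T$ depends on $\Sigma$ only through $b=(b_1,\dots,b_m)$ up to scale, so we take $B$ to be diagonal.

\begin{definition}
Fix $m,n,\beta$. We say that $\Sigma$ is identified if every $m\times m$ matrix $\Sigma'>0$ that gives the same distribution of $T$ has eigenvalues proportional to those of $\Sigma$.
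\end{definition}

Let $V=\{H=(h_1,\dots,h_r)\in\mathbb F_\beta^{m\times r}\mid H^*H=I_r\}$, with invariant probability measure $dH$, and put $w_i(H)=h_i^*Bh_i\in[b_1,b_m]$. The joint density of the eigenvalues is a constant multiple of
\[
|B|^{\theta n}\,\omega(\ell)\int_V\exp\Bigl(-\theta\sum_{i=1}^r\ell_iw_i(H)\Bigr)dH,
\qquad
\omega(\ell)=\prod_{i=1}^r\ell_i^{\,a}\prod_{i<j}(\ell_i-\ell_j)^\beta ;
\]
see James~\cite{James}, Uhlig~\cite{Uhlig} and Shimizu and Hashiguchi~\cite{SH1}. The function $\omega$ is homogeneous of degree $\nu-r$. Setting $y_i=\ell_i/\ell_1$ and integrating out $\ell_1$, we obtain the density of $T$ as
\begin{equation}\label{density}
f(x)=C|B|^{\theta n}\int_V\int_{x<y_{r-1}<\dots<y_2<1}\omega(y)\,L^{-\nu}\,dy\,dH,
\qquad L=\sum_{i=1}^ry_iw_i(H),
\end{equation}
where $y_1=1$, $y_r=x$, and $C>0$ depends only on $m,n,\beta$. For $r=2$ there is no $y$-integral.

The substitution $y_i=x+(1-x)u_i$ continues $f$ holomorphically to $\mathbb C\setminus(-\infty,0]$, because each $y_i$ and $L/\sum_i w_i$ lie on the segment from $x$ to $1$. This continuation is determined by the distribution of $T$.

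Let $\mathcal P$ be the set of ordered pairs $P=(A,A')$ of disjoint nonempty subsets of $\{1,\dots,m\}$ with $|A|+|A'|=r$. We define
\[
b(A)=\sum_{j\in A}b_j,\qquad \rho_P(b)=b(A)/b(A').
\]
Two pairs are in the same \emph{class} $[P]$ if they give the same two multisets $\{b_j\}_{j\in A}$ and $\{b_j\}_{j\in A'}$. Let $N_P$ be the number of index pairs $j<k$ such that $b_j\ne b_k$ and $j,k$ lie in different ones of the three sets $A$, $A'$, $(A\cup A')^c$. With $p=|A|$, put
\[
d_p=r-2+\theta\{p(p-1)+(r-p)(r-p-1)\},\qquad e_P=\nu-d_p-\theta N_P .
\]
Since $N_P\le p(r-p)+r(m-r)$ and $\nu-\theta r(m-r)\ge\theta r^2$, we have
\begin{equation}\label{positive}
e_P\ge\theta r+\theta p(r-p)-r+2\ge 3/2 .
\end{equation}

\begin{lemma}\label{morse}
Let $x_0<0$ and $1\le p\le r-1$, and put $\phi_p=\sum_{i\le p}w_i+x_0\sum_{i>p}w_i$. The critical set of $\phi_p$ on $V$ is a disjoint union of compact manifolds $M_P$, one for each class with $|A|=p$. The manifold $M_P$ has codimension $\beta N_P$, and $\phi_p=b(A)+x_0b(A')$ on it. The normal Hessian is nondegenerate, with constant signature on $M_P$.
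\end{lemma}

\begin{proof}
We have $\phi_p=\tr BY$, where $Y=H\,\mathrm{diag}(I_p,x_0I_{r-p})H^*$. The unitary group over $\mathbb F_\beta$ acts transitively on $V$. Differentiating along $e^KH$ with $K^*=-K$, we see that $H$ is critical exactly when $BY=YB$.

In that case, an element of the centralizer of $B$ takes $Y$ to a diagonal matrix whose entries $Y_j$ equal $1$ on a set $A$, $x_0$ on a set $A'$, and $0$ elsewhere. Hence the orbits of critical matrices $Y$ under the centralizer correspond to the classes. Let $M_P$ be the preimage in $V$ of such an orbit. At the diagonal matrix,
\begin{equation}\label{hessian}
\tr Be^KYe^{-K}=b(A)+x_0b(A')-\sum_{j<k}(b_j-b_k)(Y_j-Y_k)|K_{jk}|^2+O(\|K\|^3).
\end{equation}
The directions with $b_j=b_k$ or $Y_j=Y_k$ are tangent to $M_P$. The other $\beta N_P$ real directions have nonzero coefficients. The signature is constant by invariance.
\end{proof}

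\begin{theorem}\label{singular}
Let $W\sim W^\beta_m(n,\Sigma)$ with any $\Sigma>0$, and let $x_0<0$. Then, as $\eps\downarrow0$,
\begin{equation}\label{expansion}
f(x_0+\ii\eps)=\sum_{[P]:\ \rho_P(b)=-x_0}\{c_P+o(1)\}\,\eps^{-e_P}+O(1),
\end{equation}
where every $c_P$ is nonzero. In particular, $f(x_0+\ii\eps)$ is bounded if the sum is empty and unbounded if it has exactly one term.
\end{theorem}

\begin{proof}
Put $x=x_0+\ii\eps$ with $0<\eps\le1$. The integrand of \eqref{density} is holomorphic for $y_2,\dots,y_{r-1}$ in the upper half-plane, where $\Im L>0$. By Cauchy's theorem, applied to one variable after another, the iterated integral may be taken along the polygonal path
\[
x\ \to\ x+\ii\ \to\ 1+\ii\ \to\ 1 .
\]
This path stays away from $0$, so $\omega$ is bounded on it. If some variable lies on the middle segment, then $\Im L\ge b_1$, and the contribution is $O(1)$.

The rest is a sum over $p=1,\dots,r-1$ of integrals in which
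\begin{align*}
y_i&=1+\ii\eta_i\quad(i\le p), & 0&=\eta_1<\eta_2<\dots<\eta_p<1,\\
y_i&=x+\ii\eta_i\quad(i>p), & 0&=\eta_r<\eta_{r-1}<\dots<\eta_{p+1}<1 .
\end{align*}
Write $\psi=\sum_{i>p}w_i$ and $\Delta_p(\eta)=\prod_{i<j\le p}|\eta_i-\eta_j|^\beta\prod_{p<i<j}|\eta_i-\eta_j|^\beta$. Then
\[
L=\phi_p+\ii\Bigl(\eps\psi+\sum_i\eta_iw_i\Bigr),\qquad
\omega(y)\,dy=u_p(\eta,\eps)\,\Delta_p(\eta)\,d\eta .
\]
Here $u_p$ is continuous and bounded, does not depend on $B$ or $H$, and satisfies $u_p(0,0)\ne0$.

Choose a smooth function $\zeta$ on $\mathbb R$ that equals $1$ near $0$ and whose compact support contains no nonzero critical value of $\phi_p$. Since $|L|\ge|\phi_p|$, inserting the factor $\zeta(\phi_p)$ changes the integral by $O(1)$. We now use
\[
L^{-\nu}=\frac{e^{-\ii\pi\nu/2}}{\Gamma(\nu)}\int_0^\infty\lambda^{\nu-1}e^{\ii\lambda L}\,d\lambda .
\]
Fubini's theorem applies because $\Im L\ge\eps b_1$, and the range $\lambda\le1$ contributes $O(1)$. After the substitution $\eta=\xi/\lambda$, the remaining part is $C|B|^{\theta n}e^{-\ii\pi\nu/2}/\Gamma(\nu)$ times
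\begin{equation}\label{oscillatory}
\int_1^\infty\lambda^{\nu-d_p-1}\int_Ve^{\ii\lambda\phi_p}\,\zeta(\phi_p)\,e^{-\lambda\eps\psi}\,G(H;\lambda,\eps)\,dH\,d\lambda,
\end{equation}
where
\[
G(H;\lambda,\eps)=\int_{\max\xi_i<\lambda}u_p(\xi/\lambda,\eps)\,\Delta_p(\xi)\,e^{-\sum_i\xi_iw_i(H)}\,d\xi
\]
and the $\xi_i$ are ordered like the $\eta_i$.

Because $w_i\ge b_1>0$, every $H$-derivative of the amplitude $\zeta(\phi_p)e^{-\lambda\eps\psi}G$ is $O(e^{-\lambda\eps b_1/2})$, uniformly in $\lambda$ and $\eps$. As $\lambda\to\infty$ and $\eps\to0$, the function $G$ tends uniformly to $u_p(0,0)G_0$, where
\[
G_0(H)=\int\Delta_p(\xi)\,e^{-\sum_i\xi_iw_i(H)}\,d\xi>0 .
\]
By Lemma~\ref{morse}, the critical manifolds that meet the support of the amplitude are the $M_P$ with $|A|=p$ and $\rho_P(b)=-x_0$. On $M_P$, we have $\psi=b(A')$.

We apply the method of stationary phase in the normal directions; see H\"ormander~\cite[Theorems 7.7.1 and 7.7.5]{Hormander}. Its error bounds involve only finitely many derivatives of the amplitude. Away from the $M_P$, the inner integral in \eqref{oscillatory} therefore decays faster than every power of $\lambda$, uniformly in $\eps$, and contributes $O(1)$. A neighbourhood of $M_P$ contributes
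\[
\lambda^{-\theta N_P}\bigl\{k_Pe^{-\lambda\eps b(A')}+\delta(\lambda,\eps)e^{-\lambda\eps b_1/2}\bigr\}
\]
to the inner integral. Here $\delta$ is bounded and tends to $0$ as $\lambda\to\infty$ and $\eps\to0$, and
\begin{equation}\label{kP}
k_P=(2\pi)^{\theta N_P}e^{\ii\pi s_P/4}\,u_p(0,0)\int_{M_P}\frac{G_0}{|\det\mathrm{Hess}\,\phi_p|^{1/2}}\ne0,
\end{equation}
where Hess is the normal Hessian and $s_P$ is its signature.

Finally, substitute $\lambda=t/\eps$. By \eqref{positive} and dominated convergence, the contribution of $M_P$ to \eqref{oscillatory} is $\{k_P\Gamma(e_P)b(A')^{-e_P}+o(1)\}\eps^{-e_P}$. This gives \eqref{expansion}.
\end{proof}

Several terms of \eqref{expansion} can cancel, and a stronger term can hide a weaker one. In the nonsingular case, we deal with this through the form of the coefficients. Here $A'=A^c$, so we write $e_A,c_A$ for $e_P,c_P$. If $\tr B=1$, the set $A$ contributes at the point
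\[
x_s=-s/(1-s),\qquad s=b(A)\in(0,1).
\]

\begin{corollary}\label{coefficients}
Let $n\ge m$ and $\tr B=1$, and put $e(p)=\nu-m+2-\theta m(m-1)+\theta p(m-p)$.
\begin{itemize}
\item[1.] The determinant $|B|$ is determined by $f$.
\item[2.] Let each distinct eigenvalue $z$ of $B$ have multiplicity $\mu_z$ and occur $n_z$ times in $\{b_j\}_{j\in A}$. Then
\begin{equation}\label{exponent}
e_A=e(|A|)+\theta\sum_zn_z(\mu_z-n_z).
\end{equation}
\item[3.] If $b_1<\dots<b_m$, then
\begin{equation}\label{factor}
c_A=\kappa_A\prod_{j\in A}g_j,\qquad g_j=\prod_{k\ne j}|b_k-b_j|^{-\theta},
\end{equation}
where $\kappa_A\neq0$ depends only on $m,n,\beta$, $|B|$, the set $A$ and the numbers $b_j$ with $j\in A$.
\end{itemize}
\end{corollary}

\begin{proof}
As $x\uparrow1$, the quantity $L$ in \eqref{density} tends uniformly to $\tr B=1$. Thus
\[
f(x)\sim C_1|B|^{\theta n}(1-x)^{m-2+\theta m(m-1)},
\]
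where $C_1>0$ depends only on $m,n,\beta$. This proves statement~1. Statement~2 follows from $N_P=p(m-p)-\sum_zn_z(\mu_z-n_z)$.

For statement~3, we evaluate \eqref{kP}. The numbers $x_0$ and $b(A^c)$ are functions of $b(A)$. By \eqref{hessian}, the signature depends only on the index set $A$. Apart from a factor depending on $p$ and $x_0$, the Hessian contributes
\[
\prod_{j\in A,\,k\notin A}|b_k-b_j|^{-\theta}=\prod_{j\in A}g_j\prod_{j,k\in A,\ j\ne k}|b_k-b_j|^{\theta}.
\]
The manifold $M_P$ is the product of the unitary groups of orders $p$ and $m-p$. Hence the integral of $G_0$ is a constant multiple of $J(B_A)J(B_{A^c})$, where $B_A=\mathrm{diag}(b_j)_{j\in A}$ and, for a $p\times p$ matrix $Z>0$,
\[
J(Z)=\iint_{0=\xi_1<\dots<\xi_p}\prod_{i<j}|\xi_i-\xi_j|^\beta\,e^{-\tr ZU\mathrm{diag}(\xi)U^*}\,d\xi\,dU .
\]
The integral $\int_{Y>0}e^{-\tr ZY}(dY)$ is a constant multiple of $|Z|^{-1-\theta(p-1)}$. Subtracting the smallest eigenvalue of $Y$ from every eigenvalue and integrating it out shows that the same integral is a constant multiple of $J(Z)/\tr Z$. Therefore
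\[
J(Z)\propto(\tr Z)\,|Z|^{-1-\theta(p-1)}.
\]
Since $\tr B_{A^c}=1-b(A)$ and $|B_{A^c}|=|B|/|B_A|$, we obtain \eqref{factor}.
\end{proof}

\section{Identification of the population eigenvalues for the sphericity test}\label{sec:3}

In this section, we recover $b$ from the singularities of $f$. We begin with the nonsingular case. A single eigenvalue $b_j$ produces one of the weakest singularities, and it can be hidden when $b_j$ is a sum of smaller eigenvalues. The following algorithm therefore reads $b_j$ from a larger set, chosen so that no stronger singularity lies at the same point.

\begin{algorithm}\label{algorithm}\rm
Let $n\ge m$, and let $\Sigma$ have distinct eigenvalues.
\[
\text{Input: the density }f\qquad\text{Output: }b_1<\dots<b_m\text{ with }b_1+\dots+b_m=1 .
\]
\begin{enumerate}
\item Obtain $|B|$ from statement~1 of Corollary~\ref{coefficients}, and set $j:=1$.
\item Set $p:=\min(j,\lfloor m/2\rfloor)$ and $A_j:=\{1,\dots,p-1\}\cup\{j\}$. Find the smallest $s\in(0,1)$ for which
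\[
R_j(s)=\lim_{\eps\downarrow0}\eps^{e(p)}f(x_s+\ii\eps)-\sum_A\kappa_A\prod_{i\in A}g_i
\]
is nonzero. The sum is over $A\subset\{1,\dots,j-1\}$ with $|A|\in\{p,m-p\}$ and $b(A)=s$.
\item Set $b_j:=s-(b_1+\dots+b_{p-1})$ and $g_j:=R_j(s)/(\kappa_{A_j}g_1\cdots g_{p-1})$.
\item If $j=m$, stop. Otherwise, increase $j$ by one and return to step~2.
\end{enumerate}
\end{algorithm}

The algorithm takes the exact density as its input; we make no claim about its numerical stability.

\begin{theorem}\label{nonsingular}
Let $W\sim W^\beta_m(n,\Sigma)$ with $n\ge m\ge2$ and $\beta=1,2,4$.
\begin{itemize}
\item[1.] If the eigenvalues of $\Sigma$ are distinct, then $\Sigma$ is identified, and Algorithm~\ref{algorithm} returns the eigenvalues of $B/\tr B$.
\item[2.] If the largest eigenvalue of $\Sigma$ is less than twice the smallest, then $\Sigma$ is identified, whatever the multiplicities.
\end{itemize}
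\end{theorem}

\begin{proof}
Let $\Sigma'$ give the same density $f$, and normalize $\tr B=\tr B'=1$, where $B'=\Sigma'^{-1}$.

For statement~1, we first verify the algorithm by induction. Suppose that $b_i$ and $g_i$ have been found correctly for $i<j$. By \eqref{factor}, every term of the sum in step~2 is known and equals $c_A$.

Consider the sets $A\not\subset\{1,\dots,j-1\}$ with $|A|\ge p$. Each contains an index at least $j$ and at least $p-1$ other indices. Thus $b(A)\ge b(A_j)$, with equality only for $A=A_j$.

Now let $s\le b(A_j)$. We claim that no set with $b(A)=s$ has exponent greater than $e(p)$. If $p=\lfloor m/2\rfloor$, then $e(p)$ is the largest exponent. Otherwise $p=j$, and a set with a greater exponent has more than $j$ elements, so that $b(A)>b(A_j)$. This proves the claim.

By Theorem~\ref{singular}, the limit in step~2 exists and equals the sum of $c_A$ over all $A$ with $|A|\in\{p,m-p\}$ and $b(A)=s$. Consequently,
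\[
R_j(s)=0\quad\text{for }s<b(A_j),\qquad R_j(b(A_j))=c_{A_j}\ne0 .
\]
Step~3 therefore gives $b_j$ and $g_j$.

Next, we show that $B'$ also has distinct eigenvalues. Suppose that it does not. Let $\mu_z$ be its multiplicities, of which $k$ are odd. We maximize the exponent \eqref{exponent} for $B'$. The second term is largest when every $n_z$ is $\lfloor\mu_z/2\rfloor$ or $\lceil\mu_z/2\rceil$. The first term is largest at the same time exactly when $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ of the odd multiplicities are rounded up. Hence the largest exponent is
\[
e^*=e(\lfloor m/2\rfloor)+\theta\sum_z\lfloor\mu_z^2/4\rfloor>e(\lfloor m/2\rfloor).
\]
Among the classes with exponent $e^*$, exactly one has the smallest sum $s^*=b'(A)$. It is obtained by rounding up at the $\lfloor k/2\rfloor$ smallest eigenvalues of odd multiplicity. Its term in \eqref{expansion} cannot be cancelled, so $|f(x_{s^*}+\ii\eps)|$ has exact order $\eps^{-e^*}$. However, Theorem~\ref{singular} applied to $\Sigma$ bounds this quantity by $O(\eps^{-e(\lfloor m/2\rfloor)})$, a contradiction.

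Thus Algorithm~\ref{algorithm} applies to both matrices. It has the same input for both, so $b=b'$.

For statement~2, note that the smallest $s$ at which $f(x_s+\ii\eps)$ is unbounded is the smallest eigenvalue, because only one class has that sum. Hence $b'_1=b_1$. For either matrix, a set with sum $s<2b_1$ has one element. By \eqref{exponent}, $f(x_s+\ii\eps)$ is then unbounded exactly when $s$ is an eigenvalue, and its exponent $e(1)+\theta(\mu_s-1)$ gives the multiplicity. Since $b_m<2b_1$, every eigenvalue of $B$ occurs in $B'$ with the same multiplicity.
\end{proof}

In the singular case, the denominator of $\rho_P$ is no longer determined by its numerator. We use the following lemma, which is proved in the Appendix. Its reduction to finitely many relabellings follows the idea used by Boutin and Kemper~\cite{BK} to reconstruct generic point sets from their distances.

\begin{lemma}\label{generic}
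Let $2\le n<m$. There is a nonzero polynomial $Z_0$ with integer coefficients that has the following property. If $b\in(0,\infty)^m$ and $Z_0(b)\ne0$, then the $b_j$ are distinct and the $\rho_P(b)$ are distinct. Moreover, every $b'\in(0,\infty)^m$ with
\[
\{\rho_P(b)\mid P\in\mathcal P\}\subset\{\rho_P(b')\mid P\in\mathcal P\}
\]
equals, up to order and scale, either $b$ or, only when $n=2$, the vector $b^{-1}=(1/b_1,\dots,1/b_m)$.
\end{lemma}

\begin{theorem}\label{almost}
Let $W\sim W^\beta_m(n,\Sigma)$ with $2\le n<m$ and $\beta=1,2,4$. There is a real analytic function $Z\not\equiv0$ on $(0,\infty)^m$ such that $\Sigma$ is identified whenever $Z(b)\ne0$. In particular, almost every $\Sigma$ is identified. For $n\ge3$, one can take $Z=Z_0$.
\end{theorem}

\begin{proof}
Let $Z_0(b)\ne0$, and let $\Sigma'$ give the same density. At each point $-\rho_P(b)$, the sum \eqref{expansion} for $\Sigma$ has exactly one term, so $f$ is unbounded there. The sum for $\Sigma'$ at that point is therefore nonempty, and Lemma~\ref{generic} applies. This completes the proof for $n\ge3$.

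For $n=2$, we must exclude $b^{-1}$. Let $E_b$ denote expectation when $B=\mathrm{diag}(b)$, and put
\[
Z(b)=Z_0(b)\,\{E_b(T)-E_{b^{-1}}(T)\}.
\]
The second factor is real analytic, since $T$ is bounded and the laws of $X$ form an exponential family. Take $b^{-1}=(1,\delta,\dots,\delta)$ and let $\delta\to0$. Under $b$, the covariance matrix tends to a matrix of rank one, so $E_b(T)\to0$. Under $b^{-1}$, it is proportional to $\mathrm{diag}(\delta,1,\dots,1)$, whose limit has rank $m-1\ge2$. Hence $E_{b^{-1}}(T)$ has a positive limit, and $Z\not\equiv0$.
\end{proof}

We now show that the exceptional set cannot be removed. The construction reflects one factor of a convolution, which is the mechanism behind homometric sets; see Rosenblatt and Seymour~\cite{RS}. The point is to arrange that both convolutions are distributions of Gaussian quadratic forms.

\begin{theorem}\label{counter}
For each integer $M\ge4$, there is $q\in(0,1)$ with $1+q^M=q+q^2$. Let
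\[
D_1=\mathrm{diag}(1,q^2,q^3,\dots,q^M),\qquad D_2=\mathrm{diag}(1,q,q^3,\dots,q^M).
\]
For $\beta=2$, take $m=M$ and $\Sigma_k=D_k$. For $\beta=1$, take $m=2M$ and $\Sigma_k=D_k\otimes I_2$. Then the spectra of $\Sigma_1$ and $\Sigma_2$ are not proportional, but $T$ has the same distribution under $W_m^\beta(2,\Sigma_1)$ and $W_m^\beta(2,\Sigma_2)$.
\end{theorem}

\begin{proof}
The polynomial $1+q^M-q-q^2$ equals $1$ at $q=0$ and vanishes at $q=1$ with derivative $M-3>0$. It therefore has a root in $(0,1)$. The two spectra differ and have the same largest element, so they are not proportional.

Let $Q_1,Q_2$ be the diagonal entries of the $2\times2$ matrix $X^*X$. They are independent and identically distributed. The law of $X^*X$ is invariant under unitary conjugation, so
\[
\frac{Q_1-Q_2}{Q_1+Q_2}\ \overset{d}{=}\ \frac{1-T}{1+T}\,\bigl(|U_{11}|^2-|U_{12}|^2\bigr),
\]
where $U$ is Haar distributed and independent of $T$. The last factor has positive even moments. Thus the law of $Q_1/Q_2$ determines the even moments of $(1-T)/(1+T)\in[0,1]$, and hence the law of $T$.

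Up to a common scale, the Laplace transform of $Q_1$ under $\Sigma_k$ is $(1+tq^k)\Psi(t)$ for both values of $\beta$, where $\Psi(t)=\prod_{j=0}^M(1+tq^j)^{-1}$. Let $S$ be a sum of independent exponential variables with means $1,q,\dots,q^{M-1}$. The Laplace transforms of $S$ and $qS$ are $(1+tq^M)\Psi(t)$ and $(1+t)\Psi(t)$. Moreover,
\[
1+tq^k=\alpha_k(1+tq^M)+(1-\alpha_k)(1+t),\qquad\alpha_k=\frac{1-q^k}{1-q^M}\in(0,1).
\]
Hence $Q_1\overset d=q^{I}S$, where $I\in\{0,1\}$ is independent of $S$ and $\Pr(I=0)=\alpha_k$. With independent copies,
\[
Q_1/Q_2\overset d=q^{I_1-I_2}\,S_1/S_2 .
\]
The law of $I_1-I_2$ depends only on $\alpha_k(1-\alpha_k)$. The equation for $q$ says that $\alpha_1+\alpha_2=1$, so this product is the same for $k=1$ and $k=2$.
\end{proof}

Consider the sphericity test of $H_0:\Sigma=\sigma^2I_m$ that rejects when $T\le t_\alpha$, where $t_\alpha$ is the null $\alpha$-quantile.

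\begin{corollary}
\begin{itemize}
\item[1.] Let $\Sigma$ satisfy a hypothesis of Theorem~\ref{nonsingular} or Theorem~\ref{almost}. If the test has the same power against $\Sigma$ and $\Sigma'$ at every level $\alpha$ in some open interval, then the spectra of $\Sigma$ and $\Sigma'$ are proportional.
\item[2.] In the setting of Theorem~\ref{counter}, every test based on $W$ that is invariant under scaling and unitary conjugation has the same power against $\Sigma_1$ and $\Sigma_2$.
\end{itemize}
\end{corollary}

\begin{proof}
The null density is positive on $(0,1)$, so the points $t_\alpha$ fill an interval. The two distribution functions agree on this interval and are analytic on $(0,1)$, so they coincide. This proves statement~1. For $n=2$, every invariant test is a function of $T$, which proves statement~2.
\end{proof}

\begin{rmk}
Statement~2 has no analogue for $n\ge3$, by the argument of Kotlarski~\cite{Kotlarski}. The joint law of all the ratios $\ell_i/\ell_1$ determines the law of $X^*X/\tr X^*X$. It therefore determines $E(Q_1^u)E(Q_1^v)E(Q_1^{-u-v})$ for small $u$ and $v$. Differentiating the logarithm in $u$ and $v$ gives the second derivative of $\log E(Q_1^u)$ near $0$. This determines the law of $Q_1$ up to scale, and the Laplace transform of $Q_1$ determines the spectrum.
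\end{rmk}

\section{Numerical example}\label{sec:4}

This section checks Theorem~\ref{counter} by a different route for $\beta=2$ and $M=4$. The equation for $q$ reduces to $q^3+q^2=1$, so $q=0.754878$ to six places and
\[
\Sigma_1\approx\mathrm{diag}(1,\ 0.569840,\ 0.430160,\ 0.324718),\qquad
\Sigma_2\approx\mathrm{diag}(1,\ 0.754878,\ 0.430160,\ 0.324718).
\]
For distinct population eigenvalues $\sigma_j$, interpolation of symmetric polynomials at the points $(z_1,z_2)=(-1/\sigma_j,-1/\sigma_k)$ gives
\[
\sum_{j<k}v_{jk}\prod_{l\ne j,k}(1+z_1\sigma_l)(1+z_2\sigma_l)=1,\qquad
v_{jk}=\prod_{l\ne j,k}\frac{\sigma_j\sigma_k}{(\sigma_j-\sigma_l)(\sigma_k-\sigma_l)} .
\]
The Laplace transform of $X^*X$ at a matrix with eigenvalues $z_1,z_2$ is $\prod_l(1+z_1\sigma_l)^{-1}(1+z_2\sigma_l)^{-1}$. Thus the law of $T$ is a signed mixture, with weights $v_{jk}$, of its laws under $W^2_2(2,\mathrm{diag}(\sigma_j,\sigma_k))$. Each of these depends only on $\sigma_k/\sigma_j$. Table~\ref{table} collects the weights by this ratio. The individual weights differ, but their totals agree.

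\begin{table}[h]
\centering
\caption{Weights $v_{jk}$ for $\beta=2$, $m=4$ and $n=2$.}\label{table}
\begin{tabular}{cccc}\toprule
$\sigma_k/\sigma_j$ & $\Sigma_1$ & $\Sigma_2$ & Total\\ \midrule
$q$ & $9.484,\ 1.481$ & $10.602,\ 0.363$ & $10.965$\\
$q^2$ & $24.646,\ -8.003$ & $16.643$ & $16.643$\\
$q^3$ & $-43.251$ & $-32.649,\ -10.602$ & $-43.251$\\
$q^4$ & $16.643$ & $16.643$ & $16.643$\\ \bottomrule
\end{tabular}
\end{table}

\section*{Appendix. Proof of Lemma~\ref{generic}.}

Here $r=n<m$, and the coordinates of $b$ and $b'$ need not be ordered. For each $i\ge2$, fix a set $K_i$ of $n-1$ indices that avoids $1$ and $i$. For a permutation $\pi$ of $\mathcal P$, define a rational map $\Phi_\pi$ from $(0,\infty)^m$ to itself by
\[
\Phi_\pi(b)_1=1,\qquad\Phi_\pi(b)_i=\frac{\rho_{\pi(\{i\},K_i)}(b)}{\rho_{\pi(\{1\},K_i)}(b)}\quad(i\ge2).
\]
Call $\pi$ \emph{admissible} if
\begin{equation}\label{admissible}
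\rho_P\circ\Phi_\pi=\rho_{\pi(P)}\quad\text{identically, for every }P\in\mathcal P .
\end{equation}
The $\rho_P$ are distinct rational functions. Let $Z_0$ be the product of the differences $b_j-b_k$ for $j<k$, the numerators of $\rho_P-\rho_{P'}$ for $P\ne P'$, and, for each inadmissible $\pi$, the numerator of one nonzero function $\rho_P\circ\Phi_\pi-\rho_{\pi(P)}$.

Suppose that $Z_0(b)\ne0$ and that $b'$ satisfies the inclusion in the lemma. The left side has $|\mathcal P|$ elements, so there is a permutation $\pi$ with $\rho_P(b')=\rho_{\pi(P)}(b)$ for all $P$. Then $b'/b'_1=\Phi_\pi(b)$, and $\pi$ is admissible by the choice of $Z_0$. It remains to determine the admissible permutations, which we do by linearizing at the spherical point $\mathbf 1=(1,\dots,1)$.

By \eqref{admissible}, every value $\rho_P(\Phi_\pi(\mathbf 1))$ is at least $1/(n-1)$. Choose $A$ to index the smallest coordinate of $\Phi_\pi(\mathbf 1)$ and $A'$ to index the $n-1$ largest of the others. It follows that all coordinates are equal, so $\Phi_\pi(\mathbf 1)=\mathbf 1$. Since $\rho_P(\mathbf 1)=|A|/(n-|A|)$, the permutation $\pi$ preserves the set $\mathcal P_1$ of pairs with $|A|=1$.

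Let $\mathcal H=\{\xi\in\mathbb R^m\mid\sum_j\xi_j=0\}$, identified with $\mathbb R^m/\mathbb R\mathbf 1$. Let $\Lambda:\mathcal H\to\mathcal H$ be the differential at $0$ of $\xi\mapsto\log\Phi_\pi(e^\xi)$. Differentiating \eqref{admissible} gives
\begin{equation}\label{linear}
l_P\circ\Lambda=l_{\pi(P)},\qquad l_P(\xi)=\frac1{|A|}\sum_{j\in A}\xi_j-\frac1{|A'|}\sum_{j\in A'}\xi_j .
\end{equation}
The restriction of $l_P$ to $\mathcal H$ determines $P$. By \eqref{linear}, $\Lambda$ preserves $\sum_{P\in\mathcal P_1}l_P^2$ and $\sum_{P\in\mathcal P_1}l_P^3$. These polynomials are symmetric, so on $\mathcal H$ they are multiples of $\sum_j\xi_j^2$ and $\sum_j\xi_j^3$, respectively. The first multiple is positive, so $\Lambda$ is orthogonal.

Let $n\ge3$. At the projection of the first coordinate vector onto $\mathcal H$, the cubic sum equals
\[
\binom{m-1}{n-1}\Bigl\{1-\frac1{(n-1)^2}\Bigr\}\ne0 .
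\]
Thus $\Lambda$ preserves $\sum_j\xi_j^3$. By Lagrange multipliers, the coordinates of a critical point of this function on the unit sphere of $\mathcal H$ take two values. If $k$ of them are positive, the critical value is $(m-2k)/\sqrt{mk(m-k)}$, which is largest for $k=1$. Hence $\Lambda$ permutes the projections of the $m$ coordinate vectors and is a permutation of coordinates. By \eqref{linear}, $\pi$ is induced by a permutation of the indices. Therefore $\Phi_\pi(b)$ equals $b$ up to order and scale.

Let $n=2$. The forms $l_P=\xi_j-\xi_k$ are the roots of the system $A_{m-1}$, whose automorphisms are the coordinate permutations and their negatives; see Humphreys~\cite[Section 12.2]{Humphreys}. By \eqref{linear}, $\pi$ is induced by a permutation of the indices, possibly followed by the exchange of $A$ and $A'$. Therefore $\Phi_\pi(b)$ equals $b$ or $b^{-1}$ up to order and scale. \qed

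\end{document}
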